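# The Best Way to Reshuffle the Ring in Decentralized Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In ring-based decentralized SGD, each of $L$ learners averages its model with two neighbors, using weights $1/3$. RAND-PSGD reorders the ring at random in every round. For large $L$, its root-mean-square distance to consensus shrinks by a factor of about $1/\sqrt3$ per round. In this paper, we ask what the best sequence of orders achieves, and we determine the optimal rate for every $L\ge3$. If $L$ is not a power of three, the rate is exactly $1/3$, and one explicit permutation, applied repeatedly, attains it. If $L$ is a power of three, reordering alone produces the exact average, and the least number of rounds that does so is $\Theta(L)$. More generally, if the mixing matrix is a convolution on an abelian group of prime-power order, the optimal rate is the geometric mean of the moduli of its nontrivial eigenvalues. For every other $L$, this formula fails for some circulant matrix. All results concern the mixing step of training.

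**Index Terms:** distributed training, decentralized SGD, mixing matrix, finite-time consensus, lower spectral radius.

## 1. Introduction

Decentralized Parallel SGD (D-PSGD) [1] keeps communication cheap by letting each learner average with a few peers. On a fixed ring, disagreement then decays more and more slowly as learners are added. Zhang et al. [2] addressed this with RAND-PSGD, which draws a new ring order in every round from a shared seed. The traffic is unchanged, and the error contracts by about $1/\sqrt3$ per round. The same random ring has since been used for language model pretraining [3]. Repeating a single random permutation is known to give at least the same asymptotic speed [4].

Since the learners agree on the orders in advance, they could follow any other sequence at the same communication cost. This raises a question that we have not found in the literature: *which sequence of ring orders is best, and how much does the random choice lose?*

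One candidate is classical. When $3\nmid L$, tripling the stride in every round gives a Chung–Diaconis–Graham walk [5], which is easy to analyze in base three. This does not show whether another sequence is faster. It also gives no schedule when $3\mid L$, because stride three then breaks the ring into three pieces. That case includes every cluster of fully used six-GPU nodes, as in [2].

In this paper, we settle the optimal rate for all $L$. Section 2 formulates the problem. In Section 3, we give a reordering rule whose error after $k$ rounds is at most $5L\,3^{-k}$. Unless $L$ is a power of three, no schedule improves either the rate or the order of the prefactor. In Section 4, we treat arbitrary abelian topologies on a prime-power number of learners. A fixed order is governed by the largest nontrivial eigenvalue, a random order by the quadratic mean, and the best order by the geometric mean. In Section 5, we show that $L=3^m$ learners can average exactly in $10L+O(1)$ rounds, and that they need at least $(L-1)/2$.

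Section 6 compares the schedules, Section 7 reviews related work, and Section 8 summarizes.

## 2. Problem Formulation

We follow the notation of [2]. The columns of $\mathbf W_k$ are the models of $L\ge3$ learners, and
$$
\mathbf W_{k}=\mathbf W_{k-1}\mathbf T_k-\alpha_k\, g(\mathbf\Phi_k,\boldsymbol\xi_k),
$$
where the last term collects the gradient steps. Number the seats of a ring by $\mathbb Z_L$. Let $\mathbf T_0$ have entries $1/3$ at $(x,x)$ and $(x,x\pm1)$, and let $\mathbf T_u=\frac1L\mathbf 1\mathbf 1^{\mathsf T}$.

A *schedule* is a sequence of relabelings $\mathbf T_\tau=\mathbf P_\tau^{\mathsf T}\mathbf T_0\mathbf P_\tau$, where the permutation matrix $\mathbf P_\tau$ assigns learners to seats in round $\tau$. Its error after $k$ rounds is
$$
\mathbf D_k=\mathbf T_1\cdots\mathbf T_k-\mathbf T_u=(\mathbf T_1-\mathbf T_u)\cdots(\mathbf T_k-\mathbf T_u).
$$
The *optimal rate* is
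$$
\rho_*=\lim_{k\to\infty}\Big(\min_{\mathbf P_1,\dots,\mathbf P_k}\|\mathbf D_k\|_F\Big)^{1/k}. \tag{1}
$$
The limit exists by submultiplicativity and does not depend on the norm. A schedule is *exact* if $\mathbf D_k=0$ for some $k$.

RAND-PSGD takes independent uniform permutations. For this choice, [2] shows that
$$
\mathbb E\|\mathbf D_k\|_F^2=(L-1)\Big(\frac13-\frac{2}{3(L-1)}\Big)^k. \tag{2}
$$

In the proofs we often use the *sum form* of the dynamics. The learners start with real values that add up to zero. In each round, every learner replaces its value by the sum of its own value and those of its two neighbors. If the input is the row vector $f$, the values after $k$ rounds are $3^kf\mathbf D_k$. Thus a schedule is exact if and only if it sends every zero-sum input to zero.

## 3. Optimal Mixing

### 3.1. The Tripling Schedule

Write $L=3^aM$ with $3\nmid M$, and define
$$
\pi(x)=3x+M\lfloor 3x/L\rfloor \pmod L,\qquad 0\le x<L. \tag{3}
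$$
If $a=0$, this is multiplication by $3$. If $a\ge1$, put $N=L/3$. Then $\pi(cN+y)=3y+cM$ for $c\in\{0,1,2\}$ and $0\le y<N$. This is a permutation because $0,M,2M$ are distinct modulo $3$.

The *tripling schedule* starts with learner $x$ in seat $x$. After every round, seat $x$ is taken by the learner who was in seat $\pi(x)+1$.

**Theorem 1.** *Let $L\ge3$ and $k\ge1$, and let $r_k$ be the remainder of $3^k$ modulo $L$.*

*(a) Every schedule satisfies*
$$
\|\mathbf D_k\|_F\ \ge\ \sqrt{r_k(L-r_k)}\;3^{-k}. \tag{4}
$$
*If $L$ is not a power of three, the right side is at least $3^{-k}$ for all $k$, and at least $\frac{\sqrt3}{4}L\,3^{-k}$ for infinitely many $k$.*

*(b) The tripling schedule satisfies $\|\mathbf D_k\|_F\le5L\,3^{-k}$. If $3\nmid L$, it attains equality in (4) for every $k$.*

*In particular, $\rho_*=1/3$ whenever $L$ is not a power of three.*

*Proof of (a).* Each row of $3^k\mathbf T_1\cdots\mathbf T_k$ is an integer vector with sum $3^k$. Such a vector is closest to the constant vector when its entries differ by at most one. The squared distance is then $r_k(L-r_k)/L$. Summing over the rows gives (4).

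Suppose $L$ is not a power of three. Then the distance $d_k$ from $3^k/L$ to the nearest integer is always positive, so $r_k\ne0$. If $d_k<1/4$, then either $d_{k+1}=3d_k$ or $d_{k+1}=1-3d_k>1/4$. Hence $d_k\ge1/4$ infinitely often, and for these $k$ we have $r_k(L-r_k)\ge3L^2/16$.

*Proof of (b).* First let $a=0$, the classical case. Round $\tau$ joins learners whose indices differ by $\pm3^{\tau-1}$. By the uniqueness of balanced ternary expansions, $3^k(\mathbf T_1\cdots\mathbf T_k)_{xy}$ counts the integers $n\equiv y-x\pmod L$ with $|n|\le(3^k-1)/2$. These counts differ by at most one. So (4) is an equality, and its right side is at most $\frac L2\,3^{-k}$.

Now let $a\ge1$. Run the sum form on a zero-sum unit vector $f_0$. Let $f_k(x)$ be the value in seat $x$ after $k$ rounds and the subsequent reseating. Put
$$
F_k(x)=\sum_{0\le y<x}f_k(y).
$$
This is well defined on $\mathbb Z_L$ because $f_k$ has sum zero. The reseating rule gives
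$$
f_{k+1}(x)=F_k(\pi(x)+3)-F_k(\pi(x)).
$$
On each of the three arcs $cN\le x<(c+1)N$, these differences telescope, with total zero. Therefore
$$
F_{k+1}(x)=F_k(\pi(x))-F_k(cM),\qquad c=\lfloor x/N\rfloor. \tag{5}
$$
In particular,
$$
F_{k+1}(cN)=0,\qquad F_{k+1}(x)=F_k(3x)\quad(0\le x<N). \tag{6}
$$

By (5), a round permutes the partial sums and subtracts a correction $F_k(cM)$. We show that the corrections stop after $a$ rounds. Since $c3^iM<N$ for $i\le a-2$, the second identity in (6) gives
$$
F_j(cM)=F_{j-i}(c3^iM),\qquad 0\le i\le\min(j,a-1).
$$
Taking $i=j$ shows that $F_j(cM)=F_0(c3^jM)$ for $j<a$. Taking $i=a-1$ shows that $F_j(cM)=F_{j-a+1}(cN)=0$ for $j\ge a$.

By Cauchy–Schwarz, $|F_0(x)|\le\sqrt x$ for $0\le x<L$. Unrolling (5) now yields
$$
|F_k(x)-F_0(\pi^k(x))|\le\sum_{j<a}\sqrt{2\cdot3^jM}\le\frac{\sqrt{2L}}{\sqrt3-1}<2\sqrt L.
$$
Any two values of $F_0$ differ by at most $\sqrt L$. Hence
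$$
|f_k(x)|=|F_k(x+1)-F_k(x)|\le5\sqrt L.
$$
The columns of $\mathbf D_k$ have sum zero. Choosing $f_0$ parallel to a nonzero column shows that its norm is at most $5\sqrt L\,3^{-k}$. Summing the squares over the $L$ columns proves (b). ∎

### 3.2. Comparison with Randomized Mixing

Eq. (2) is an expectation, so it might be driven by rare bad orders. For $3\nmid L$ we can exclude this.

**Proposition 1.** *Let $L\ge5$ with $3\nmid L$. Under RAND-PSGD, almost surely,*
$$
\liminf_{k\to\infty}\|\mathbf D_k\|_F^{1/k}\ \ge\ \frac1{\sqrt3}\Big(1-O\Big(\frac{\log L}{L}\Big)\Big).
$$

*Proof.* Fix a zero-sum unit vector $f$ and a uniform ring order $\sigma$, with matrix $\mathbf T$. Then
$$
X:=3\|f\mathbf T\|^2=1+\tfrac43S_1+\tfrac23S_2,\qquad S_d=\sum_i f_{\sigma(i)}f_{\sigma(i+d)}.
$$
Put $\mu=\sum_i f_i^4$. Summed over distinct indices, the monomials $f_if_j$, $f_i^2f_j^2$, $f_if_j^2f_l$ and $f_if_jf_lf_n$ give $-1$, $1-\mu$, $2\mu-1$ and $3-6\mu$, respectively. The expansion of $S_d^2$ has $L$, $2L$ and $L(L-3)$ terms of the last three types. Thus $\mathbb ES_d=-1/(L-1)$ and
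$$
\mathbb ES_d^2=\frac{1-\mu}{L-1}+\frac{1-2\mu}{(L-1)(L-2)}\le\frac1{L-2}.
$$
It follows that $\mathbb E(X-1)^2\le4/(L-2)$.

The nontrivial eigenvalues of $\mathbf T_0$ are $\sin(3\pi j/L)/(3\sin(\pi j/L))$ for $0<j<L$. Since $3\nmid L$, each has modulus at least $2/(3L)$. So $L^{-2}\le X\le3$. Treating $X\ge1/2$ and $X<1/2$ separately gives
$$
\log X\ge(X-1)-8(\log L)(X-1)^2.
$$
Hence $\mathbb E\log X\ge-O((\log L)/L)$, uniformly in $f$.

Consequently, $\log(3^k\|f\mathbf T_1\cdots\mathbf T_k\|^2)$ is a sum of bounded increments whose conditional means obey this bound. The strong law for bounded martingale differences completes the proof. ∎

For large $L$, the best schedule therefore has twice the convergence exponent of the random one.

## 4. Other Topologies

Call a doubly stochastic matrix $\mathbf T$ *abelian* if the learners can be indexed by an abelian group so that $\mathbf T_{xy}$ depends only on $y-x$. Examples are rings, tori, hypercubes and exponential graphs with any translation-invariant weights. Define $\rho_*(\mathbf T)$ by (1), using relabelings of $\mathbf T$.

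Let $\lambda_2,\dots,\lambda_L$ be the eigenvalues of $\mathbf T$ on the zero-sum vectors. A fixed order has rate $\max_j|\lambda_j|$. By the calculation behind (2), random orders have root-mean-square rate $\big(\frac1{L-1}\sum_j|\lambda_j|^2\big)^{1/2}$. We compare $\rho_*(\mathbf T)$ with the geometric mean
$$
\delta=\Big(\prod_{j=2}^L|\lambda_j|\Big)^{1/(L-1)}=|\det\mathbf T|^{1/(L-1)}.
$$

**Theorem 2.** *If $L$ is a prime power and $\mathbf T$ is abelian, then $\rho_*(\mathbf T)=\delta$. In fact, some $n<L^2$ relabelings satisfy*
$$
\mathbf T_1\cdots\mathbf T_n=\mathbf T_u\pm\delta^n(\mathbf I-\mathbf T_u). \tag{7}
$$
*If $L$ is not a prime power, some doubly stochastic circulant matrix has $\rho_*(\mathbf T)>\delta$.*

*Proof.* On the zero-sum vectors, a product of $k$ relabelings has determinant of modulus $\delta^{k(L-1)}$. So $\|\mathbf D_k\|_2\ge\delta^k$ for every schedule. Repeating (7) attains this bound at all multiples of $n$, so it suffices to prove (7).

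Let $L=p^m$, and write the group as $\Gamma=\prod_i\mathbb Z_{p^{m_i}}$. The group $U=\prod_i\mathbb Z_{p^{m_i}}^\times$ acts on $\Gamma$ by coordinatewise multiplication. For $\gamma\in U$, set $\mathbf T^{(\gamma)}_{xy}=\mathbf T_{\gamma x,\gamma y}$. These relabelings are all convolutions on $\Gamma$, so they commute. Their product
$$
\mathbf B=\prod_{\gamma\in U}\mathbf T^{(\gamma)}
$$
is therefore a convolution that is invariant under $U$. Thus $\mathbf B_{xy}$ depends only on the numbers $\gcd(y_i-x_i,p^{m_i})$. Each of these is determined by the lowest base-$p$ digit, if any, at which $x_i$ and $y_i$ differ.

We now change the group. Identify $\Gamma$, as a set, with $\mathbb F_p^m$ by listing all the digits. The lowest differing digit in each coordinate can be read from the digitwise difference of $x$ and $y$. Hence $\mathbf B$ is also a convolution on $\mathbb F_p^m$, which is the additive group of the field $\mathbb F_L$.

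Repeat the construction with $\mathbf B$ and the multipliers $\gamma\in\mathbb F_L^\times$. The product $\mathbf C=\prod_\gamma\mathbf B^{(\gamma)}$ is a convolution on $\mathbb F_L$ that is invariant under $\mathbb F_L^\times$. So $\mathbf C_{xy}$ depends only on whether $x=y$. Its rows sum to one, which gives $\mathbf C=\mathbf T_u+c(\mathbf I-\mathbf T_u)$ for a real $c$. It is a product of $n=|U|(L-1)<L^2$ relabelings of $\mathbf T$. Taking determinants gives $|c|=\delta^n$.

Finally, suppose $L$ is not a prime power, and let $p$ be a prime divisor of $L$. Let $\mathbf T$ average $p$ consecutive seats. It annihilates the zero-sum vectors of period $p$, so $\delta=0$. A product of $k$ relabelings has entries in $p^{-k}\mathbb Z$. Since $L\nmid p^k$, each entry differs from $1/L$ by at least $p^{-k}/L$. Hence $\rho_*(\mathbf T)\ge1/p$. ∎

Theorem 2 covers all abelian topologies on $2^m$ learners. It also shows that, on a prime-power number of learners, an abelian matrix has an exact schedule if and only if it is singular.

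## 5. Design of an Exact Schedule

We return to the ring $\mathbf T_0$. Let $K(L)$ be the least number of rounds in an exact schedule.

**Theorem 3.** *An exact schedule exists if and only if $L$ is a power of three. In that case*
$$
\frac{L-1}{2}\ \le\ K(L)\ \le\ \min\{L^2,\ 10L+3^{20}\}.
$$

Theorem 1(a) excludes all other $L$. When $3\mid L$, the kernel of $\mathbf T_0$ consists of the zero-sum vectors of period three and has dimension two. A product of $k$ rings therefore has rank at least $L-2k$, which gives the lower bound. Theorem 2 gives $K(L)<L^2$ for powers of three.

The rest of this section proves that
$$
K(L)\le K(L/3)+\tfrac{20}{3}L\qquad\text{for }L=3^m\ge3^{11}. \tag{8}
$$
Summing (8) and using $K(3^{10})<3^{20}$ then completes the proof of Theorem 3.

The difficulty is that an unknown quantity can be removed only after it has been spread around the whole ring with period three. Spreading takes about $\log_3L$ rounds, and there are $L-1$ unknowns. We will store most of them in a compact form and spread the others in a pipeline.

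### 5.1. Elementary Moves

We use the sum form. Every statement about values below holds for all zero-sum inputs, so the schedule does not depend on the data.

A *block* is a set of learners whose values add up to zero. A disjoint union of blocks is a block. A *zero* is a block of size one. A *pair of value $v$* is a block with values $(v,-v)$. A *cell* is a set of $80$ learners divided into blocks of sizes
$$
1,\ 1,\ 3,\ 3,\ 9,\ 9,\ 27,\ 27.
$$

A *segment* is a run of consecutive seats that begins and ends with a zero. Suppose the ring is made of disjoint segments and spare zeros. Then, for one round, the segments do not affect each other and the spare zeros remain zero. So the first three moves below can run in parallel whenever their segments fit into $L$ seats.

If a segment is a block, then after the round each residue class modulo $3$ of its seats is a block. Indeed, every interior value is passed to exactly one seat in each class.

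**Split.** *A block of size $3e+1$ and two zeros become three blocks of size $e+1$.*

Seat the block between the zeros and take the residue classes.

**Hold.** *A cell becomes a cell.*

Put its two zeros in seats $0$ and $79$, and its other blocks one after another in between. The residue classes $0$ and $1$ become blocks of size $27$. Seats $2,5,\dots,77$ receive the sums of the consecutive triples in seats $1,\dots,78$. They therefore form blocks of sizes $1,1,3,3,9,9$.

**Copy.** *A pair becomes one, two or three pairs of the same value, using four, five or six seats.*

The three segments are
$$
\begin{aligned}
(0,v,-v,0)&\to(v,0,0,-v),\\
(0,v,0,-v,0)&\to(v,v,0,-v,-v),\\
(0,v,0,0,-v,0)&\to(v,v,v,-v,-v,-v).
\end{aligned}
$$

The last move uses the whole ring.

**Erase.** *Suppose the learners form $g$ cells, $w=(L-78g)/3$ pairs, and zeros. Suppose that $w-s$ of the pairs have a common value $u$, and that $w-s\ge2(g+s)$. Then one round leaves $g$ cells, $s$ pairs, and zeros. Each of the $s$ other pairs changes its value from $v$ to $v-u$.*

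Remove the two zeros from every cell. There are now $L-78g-2w=w$ zeros in all. Seat each pair with one zero as a triple $(v,-v,0)$. Seat the remaining $78$ learners of each cell consecutively, block by block. Give each of these $g$ runs, and each of the $s$ other triples, a triple of value $u$ on both sides. The hypothesis provides enough such triples.

All pieces have length divisible by three, so they are aligned with the vector
$$
h=(u,-u,0,\ u,-u,0,\ \dots).
$$
This vector lies in the kernel of the round. We may therefore subtract it before computing the outcome. The triples of value $u$ become zeros, and the other triples become $(v-u,u-v,0)$. The blocks inside the cells still have sum zero, because their lengths are multiples of three. The ring now consists of Hold segments, four-seat Copy segments and spare zeros. This proves the claim.

### 5.2. Loading the Cells

Write $L=729t$, where $t\ge243$ is a power of three. We first reach a state consisting of $8t$ cells and zeros.

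Divide the learners into $L/3$ groups of three. Run an exact schedule for $L/3$ on the groups: the group assigned to seat $x$ occupies seats $x$, $x+L/3$ and $x+2L/3$. The group sums follow the sum form on the smaller ring. After $K(L/3)$ rounds, every group is therefore a block.

In the next round, seat each group consecutively. Its middle learner becomes a zero. The other $486t$ learners, together with one zero, form a block of size $486t+1$. Five rounds of Split turn it into $243$ blocks of size $2t+1$.

Merge these blocks, and pad with zeros, to obtain $16$ blocks of each of the sizes
$$
26t+1,\qquad 8t+1,\qquad 2t+1.
$$
This is possible because blocks of these sizes hold $12$, $3$ and $1$ of the old blocks, and $16(12+3+1)\ge243$. Merging takes no rounds.

After $\log_3t$ more rounds of Split, there are $16t$ blocks of each of the sizes $27$, $9$ and $3$. They occupy $624t$ learners. No earlier Split or merge needed more, so there were always enough zeros. Adding $16t$ of the remaining $105t$ zeros gives $8t$ cells.

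Loading takes $K(L/3)+6+\log_3t$ rounds.

### 5.3. Emptying the Cells

A *family* is a set of pairs with a common value. We proceed in stages. At the start of each stage the learners form:

- $g\le8t$ cells;
- at most $81$ *waiting* pairs;
- at most one family of each of the sizes $1,3,\dots,t/3$;
- zeros.

There are thus at most $t/2+81\le t$ pairs. In every round, the cells and pairs not mentioned are preserved by Hold and Copy. A stage has three steps.

1. If no pair is waiting and a cell remains, open one cell. With two more zeros it is a block of size $82$. Four rounds of Split turn it into $81$ pairs, which become the waiting pairs.
2. Triple every family in one round. Then declare one waiting pair, if there is one, to be a family of size $1$.
3. If a family has size $t$, let $s\le t$ be the number of pairs outside it. Put $w=(L-78g)/3$, with $g$ the current number of cells. Grow this family to exactly $w-s$ pairs in five rounds, and remove it by Erase.

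Steps 1 and 2 use at most $640t+162+6t\le L$ seats.

For step 3, note that $35t\le w\le243t$. Let the family pass through the sizes
$$
n_i=\max\big\{t,\ \lceil(w-s)/3^{5-i}\rceil\big\},\qquad i=0,\dots,5.
$$
We have $n_0=t$, $n_5=w-s$ and $n_i\le n_{i+1}\le3n_i$, so Copy can realize each transition. The number of seats needed in any of these rounds is at most
$$
6n_4+4s+80g\ \le\ 2w+6+4t+80g\ \le\ 3w+78g=L,
$$
because $6+4t+2g\le6+20t\le w$. Erase then applies, since $w-s\ge34t\ge2(g+s)$. It subtracts the same value from all remaining pairs, so families remain families. The state again has the required form.

The cells yield $648t$ pairs in total. Each stage starts a family from one of them until none is left, and each family is erased $\log_3t$ stages after it starts. After $648t+\log_3t$ stages, every learner is therefore a zero.

Steps 2 and 3 take at most seven rounds per stage, and opening all the cells takes $32t$ rounds. Including the loading phase,
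$$
K(L)-K(L/3)\le 6+\log_3t+32t+7(648t+\log_3t)\le4860t=\tfrac{20}3L.
$$
This proves (8) and Theorem 3. ∎

## 6. Comparison of the Schedules

### 6.1. Convergence Results

Table 1 evaluates the error for $64$ learners, one of the sizes used in [2]. The entries come from exact formulas. All three schedules send two messages per learner in each round.

| Rounds $k$ | 4 | 8 | 12 | 16 |
|---|---|---|---|---|
| Fixed ring | $3.1$ | $2.6$ | $2.3$ | $2.1$ |
| Random orders (root mean square) | $0.83$ | $8.6\times10^{-2}$ | $9.0\times10^{-3}$ | $9.3\times10^{-4}$ |
| Tripling (optimal at every $k$) | $0.35$ | $4.9\times10^{-3}$ | $5.1\times10^{-5}$ | $1.8\times10^{-7}$ |

**Table 1.** $\|\mathbf D_k\|_F$ for $L=64$.

The tripling rule is the same in every round, so its bound holds for any $k$ consecutive rounds. In particular, it applies to a gradient update injected at any time.

### 6.2. Discussion

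Random orders lose little over short windows. For $3^k<L$, (4) gives $\|\mathbf D_k\|_F^2\ge L3^{-k}-1$, while (2) is at most $L3^{-k}$. The gap opens after about $\log_3L$ rounds. It therefore matters most when accurate agreement is needed, as with several mixing rounds per gradient step or a final model average. We have not run training experiments and make no claim about model accuracy.

The exact schedule is of structural interest, and its constants are far from practical. It shows a large effect of keeping the ring connected. With disjoint triangles and the same weights, $3^m$ learners average exactly in $m$ rounds, one ternary digit at a time. With a single ring in each round, they need $\Theta(3^m)$ rounds.

Theorem 3 also has a consequence for RAND-PSGD. Every finite sequence of orders eventually appears in a random schedule. So its mixing product becomes exactly $\mathbf T_u$ with probability one when $L$ is a power of three, and never otherwise.

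## 7. Related Work

The walk $X_{k+1}=bX_k+\varepsilon_k \pmod L$ goes back to Chung, Diaconis and Graham [5]; see [6] for general multipliers. Our schedule for $3\nmid L$ corresponds to $b=3$, and we claim no novelty for its base-three analysis. For prime $L$, the product over all multipliers in Theorem 2 is the classical field norm. The additional step for prime powers is the change of group.

Chatterjee and Diaconis [7] and Ben-Hamou and Peres [8] showed that composing a Markov chain with a typical fixed permutation gives logarithmic mixing time, under mild assumptions. The opening example of [7] is $\mathbf T_0$. The closest spectral result is due to Bordenave, Qiu and Zhang [4]. For a uniform $\mathbf P$, it bounds the second eigenvalue modulus of $\mathbf P\mathbf T_0$ by $(1+o(1))/\sqrt3$ with high probability. By Gelfand's formula, Theorem 1 gives an explicit permutation with modulus at most $1/3$ for every $L$. It also shows that $1/3$ is the minimum unless $L$ is a power of three.

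Other work changes the graphs or the weights. De Bruijn graphs [9] and one-peer exponential graphs [10] average exactly for special network sizes, and EquiTopo [11] has a rate independent of the size. Symmetric pairwise gossip can be exact if and only if $L$ is a power of two [12]. The divisibility arguments in our Theorems 1 and 2 are of the same kind as the obstruction there.

For arbitrary $L$, DSGD-CECA [13] averages exactly in logarithmically many rounds using an auxiliary variable. The Base-3 graph [14] does so in at most $2\log_3L+2$ rounds, with degree two and nonuniform weights. These designs are not relabelings of one ring, and they are preferable when exactness is required. To reach a fixed Frobenius error $\varepsilon$, the tripling schedule needs at most $\lceil\log_3(5L/\varepsilon)\rceil$ rounds, asymptotically half the Base-3 guarantee.

The quantity (1) is a lower spectral radius, which cannot be computed or approximated by an algorithm for general matrix families [15]. Bochi and Morris [16] relate it to determinants under perturbation of the family. Theorem 2 attains the determinant bound with an explicit finite product of the unperturbed matrices.

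## 8. Summary

We determined how fast a ring with weights $1/3$ can reach consensus when its order may change in every round. The optimal rate is $1/3$ unless the number of learners is a power of three, compared with about $1/\sqrt3$ in root mean square for random orders. For powers of three, the exact average is reachable and takes $\Theta(L)$ rounds. For abelian topologies on a prime-power number of learners, the optimal rate is the geometric mean of the nontrivial eigenvalue moduli. The leading constant of $K(L)$, and the optimal rate of general abelian topologies at other sizes, remain open.
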